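# On Subset Teaching with Sample Complexity Within One Example of the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch teacher represents each concept of a class by a set of labeled examples. Mansouri, Simon, Singla and Zilles postulated that no such set should contain another, introduced a model with this antichain property, and proved that its complexity $\mathrm{STD}_{\min}$ is at most the VC-dimension (VCD). This paper replaces their bound by one that is tight up to a single example, class by class. For every class other than the powerset, over a domain whose size $n$ exceeds an absolute constant, we show that $\mathrm{STD}_{\min}$ is at most one more than the smallest order of *any* antichain teacher. On such domains we also prove that $\mathrm{STD}_{\min}\le d$ whenever the class has at most $\sum_{i\le d}\binom ni$ concepts, which implies the known bounds in terms of both VCD and the recursive teaching dimension. Finally, we determine up to one example the largest value of $\mathrm{STD}_{\min}$ for given $n$ and VCD. Apart from the powerset, the bound VCD is attained only on domains exponentially large in VCD.

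## 1 Introduction

A teacher who knows the target concept can often convey it with a few well-chosen examples. How few depends on the rules that teacher and learner must obey, and a recurring question is how the resulting complexity compares with the VC-dimension (VCD). The recursive teaching dimension (RTD, Zilles et al., 2011) and the no-clash teaching dimension (NCTD, Kirkpatrick et al., 2019) are both $O(\mathrm{VCD}^2)$ [Hu et al., 2017]. Recent preprints show that both can be of this order [Hanneke and Shaeiri, 2026, Benevides et al., 2026].

Mansouri et al. [2022] obtained a linear bound in a different model. They proposed three postulates, namely class-monotonicity, domain-monotonicity and the antichain property, and designed a parameter $\mathrm{STD}_{\min}$ that meets them. Their main theorem is $\mathrm{STD}_{\min}\le\mathrm{VCD}$. They also proved $\mathrm{STD}_{\min}\le\mathrm{RTD}$ and introduced the antichain number ACN, the best complexity achievable under the third postulate alone. Simon and Telle [2025] placed these parameters in a larger hierarchy, in which

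$$\mathrm{ACN}\le \mathrm{STD}_{\min}\le\min\{\mathrm{VCD},\mathrm{RTD}\}.$$

Even the left inequality can be far from tight. For the powerset on $n$ instances, with $n$ large, $\mathrm{ACN}<0.23n$ while $\mathrm{STD}_{\min}=n$ [Mansouri et al., 2022].

Our main result (Theorem 11) is that this gap is peculiar to the powerset. For all but finitely many $n$, every other class on $n$ instances satisfies

$$\mathrm{ACN}\le\mathrm{STD}_{\min}\le\mathrm{ACN}+1 .$$

Thus no model with the antichain property saves more than one example over $\mathrm{STD}_{\min}$ on any of these classes. The term $+1$ cannot be dropped. For the same $n$, we show that $\mathrm{STD}_{\min}\le d$ already follows from the conclusion of Sauer's lemma, $|\mathcal C|\le\sum_{i\le d}\binom ni$, whatever the VCD of $\mathcal C$ is. This contains both of the upper bounds above. Simon and Telle [2025] had proved such a bound for a counting relaxation of ACN.

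Our proof does not use the induction of Mansouri et al. We select the final sample sets first, by Hall's theorem, and then connect them to the concepts by chains. Disjoint chains between two levels of the Boolean lattice were studied by Lehman and Ron [2001], but subset teaching requires an acyclicity condition that is stronger than disjointness. We obtain it by combining the symmetric chains of Greene and Kleitman [1976] with random spanning trees and the local lemma.

Two lemmas of Section 3 are proved in the appendix.

## 2 Preliminaries

Let $X$ be a domain of size $n$. A *concept* is a map $C:X\to\{0,1\}$, identified with a subset of $X$. A *concept class* is a nonempty set of concepts, and $\mathcal P_n$ is the class of all concepts. We write $\mathcal C{\downarrow}_Y$ for the restriction of $\mathcal C$ to $Y\subseteq X$. Then $\mathrm{VCD}(\mathcal C)$ is the largest $|Y|$ with $|\mathcal C{\downarrow}_Y|=2^{|Y|}$. We put $\Phi_d(n)=\sum_{i\le d}\binom ni$ and denote the binary entropy by $H$.

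A *$k$-sample* is a set of $k$ labeled examples $(x,b)$ with distinct instances $x$. These instances form its *support*. It is a sample *for* $C$ if its labels agree with $C$. A *teacher* $T$ for $\mathcal C$ chooses a sample $T(C)$ for each $C\in\mathcal C$, and its *order* is $\max_C|T(C)|$.

**Definition 1 (Mansouri et al. [2022])** *A teacher $T$ is an antichain teacher if $T(C)\not\subseteq T(C')$ for all $C\ne C'$. The least order of an antichain teacher for $\mathcal C$ is denoted by $\mathrm{ACN}(\mathcal C)$.*

**Definition 2 (Mansouri et al. [2022])** *Teachers $T_0,T_1,\dots$ form a subset teaching sequence for $\mathcal C$ if $T_0(C)$ is the $n$-sample for $C$ and, for all $k$ and all $C\in\mathcal C$,*

$$T_{k+1}(C)\subseteq T_k(C),\qquad T_{k+1}(C)\not\subseteq T_k(C')\ \text{ for all } C'\in\mathcal C\setminus\{C\}.$$

*Such a sequence is eventually constant. $\mathrm{STD}_{\min}(\mathcal C)$ is the least possible order of its final teacher.*

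The final teacher is an antichain teacher, so $\mathrm{ACN}\le\mathrm{STD}_{\min}$. An optimal sequence can be *normalized*: until it becomes constant, each step deletes one example of one concept, and all final samples have size exactly $\mathrm{STD}_{\min}(\mathcal C)$ [Mansouri et al., 2022, Observation 1].

The number of $d$-samples realized by $\mathcal C$ is

$$f_d(\mathcal C)=\sum_{|Y|=d}|\mathcal C{\downarrow}_Y|\ \le\ 2^d\binom nd .$$

Summing $|\mathcal C{\downarrow}_{Y\setminus\{x\}}|\le|\mathcal C{\downarrow}_Y|$ over all $k$-sets $Y$ and all $x\in Y$ gives

$$f_{k-1}(\mathcal C)\le\frac{k}{n-k+1}\,f_k(\mathcal C).\tag{1}$$

Mostly we will have $1\le d\le0.23n$. We then write $p=d/n$ and $\rho=d/(n-d+1)$, so that

$$\rho\le1.3p<0.3<1-3p.\tag{2}$$

We use four standard results.

* **Shearer's inequality** [Chung et al., 1986]. We have $\prod_{|Y|=d}|\mathcal C{\downarrow}_Y|\ge|\mathcal C|^{\binom{n-1}{d-1}}$. By the AM–GM inequality, $f_d(\mathcal C)\ge\binom nd|\mathcal C|^{d/n}$.
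* **Down-shifting** [Alon, 1983, Frankl, 1983]. For every $\mathcal C$ there is a class $\mathcal D$ closed under taking subsets, with $|\mathcal D|=|\mathcal C|$ and $|\mathcal D{\downarrow}_Y|\le|\mathcal C{\downarrow}_Y|$ for all $Y$.
* **Asymmetric local lemma** [Molloy and Reed, 2002]. Consider finitely many events, each determined by some variables from an independent family. Suppose each event has probability at most $1/8$, and the probabilities of the other events sharing a variable with it sum to at most $1/4$. Then with positive probability none of the events occurs.
* **Random spanning trees** [Lyons and Peres, 2016, Chapter 4]. A uniform spanning tree of a finite connected graph contains a given set of edges with probability at most the product of their effective resistances. An edge whose ends are joined by $k$ internally disjoint paths of length three has effective resistance at most $3/k$.

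## 3 A Counting Criterion for Subset Teaching

We begin with a necessary condition for the existence of an antichain teacher.

**Lemma 3** *Let $d\le n/2$ and $\mathcal C'\subseteq\mathcal C$. If $\mathrm{ACN}(\mathcal C)\le d$, then $|\mathcal C'|\le f_d(\mathcal C')$. If $\mathrm{ACN}(\mathcal C)<d$, then $|\mathcal C'|\le\frac d{n-d+1}f_d(\mathcal C')$.*

**Proof.** Take an optimal antichain teacher $T$. Each $C\in\mathcal C'$, with $\tau=|T(C)|$, spreads one unit of weight evenly over the $\binom{n-\tau}{d-\tau}$ many $d$-samples for $C$ that contain $T(C)$. We have

$$\binom{n-\tau}{d-\tau}\Big/\binom d\tau=\prod_{i=0}^{d-\tau-1}\frac{n-\tau-i}{d-i},$$

and each factor is at least $(n-d+1)/d\ge1$. For a fixed $d$-sample $S$, the LYM inequality gives $\sum_{C:\,T(C)\subseteq S}\binom d{|T(C)|}^{-1}\le1$. So $S$ receives weight at most $1$, and at most $d/(n-d+1)$ if $\tau<d$ for every concept. $\square$

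This section shows that almost the same condition is sufficient for subset teaching.

**Theorem 4** *For all sufficiently large $n$, the following holds. Let $\mathcal C\ne\mathcal P_n$ and $1\le d\le0.23n$. If*

$$|\mathcal C'|\le\Big(1-\frac{3d}n\Big)f_d(\mathcal C')\quad\text{for every subclass }\mathcal C'\subseteq\mathcal C,\tag{3}$$

*then $\mathrm{STD}_{\min}(\mathcal C)\le d$.*

Here and below, thresholds on $n$ and asymptotic estimates are uniform in $d$ and $\mathcal C$.

We will construct a chain $S_d(C)\subset S_{d+1}(C)\subset\dots\subset S_n(C)$ for each concept, where $S_k(C)$ always denotes a $k$-sample for $C$. Once $S_k$ and $S_{k+1}$ are defined, let $D_k$ be the directed graph on $\mathcal C$ with an arc $C\to C'$ whenever $C\ne C'$ and $S_k(C)\subseteq S_{k+1}(C')$. Such an arc means that $C$ has to wait for $C'$.

**Lemma 5** *If $D_d,\dots,D_{n-1}$ are acyclic, then $\mathrm{STD}_{\min}(\mathcal C)\le d$.*

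**Proof.** Start with the antichain teacher $S_n$. For $k=n-1,\dots,d$, replace $S_{k+1}(C)$ by $S_k(C)$ for one concept at a time, treating $C'$ before $C$ whenever $C\to C'$ in $D_k$.

Consider the step for $C$, and let $C'\neq C$. If $C'$ still holds $S_{k+1}(C')$, then this set does not contain $S_k(C)$, by the choice of the order. Otherwise $C'$ holds $S_k(C')$, which differs from $S_k(C)$ because equality would create a cycle of length two. So the step preserves the antichain property and obeys Definition 2. The final teacher is $S_d$. $\square$

We build the two ends of the chains separately and then join them at random. For this to work, the samples to be joined must be well spread.

**Definition 6** *The assignment $S_m$ is scattered if it is injective and, for every $C\in\mathcal C$, there are at most $\sqrt n$ concepts $C'\in\mathcal C$ (including $C$) for which $S_m(C)\cup S_m(C')$ is a sample of size at most $m+2$.*

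The next lemma provides the lower ends. It is proved in Appendix A.

**Lemma 7** *Let $n$ be sufficiently large and $1\le d\le0.23n$. There are a set $B\subseteq X$ with $|X\setminus B|\le\sqrt n$, a positive integer $t\le\sqrt n$, and a family of $d$-subsets of $X$, called good, with the following properties.*

*(a) Every $d$-subset of $B$ is good, and every class $\mathcal C'$ satisfies $\sum_{Y\text{ good}}|\mathcal C'{\downarrow}_Y|\ge(1-2.7p)f_d(\mathcal C')$.*

*(b) Let the samples $S_d(C)$, $C\in\mathcal C$, be distinct and have good supports. For each concept $C$ such that the support of $S_d(C)$ lies in $B$, one instance $x_C$ outside that support may be declared forbidden. Then there are chains $S_d(C)\subset\dots\subset S_{d+t}(C)$, each avoiding its forbidden instance, such that $D_d,\dots,D_{d+t-1}$ are acyclic and $S_{d+t}$ is scattered.*

For the upper ends, regard concepts as vertices of the $n$-cube and $(n-1)$-samples as its edges. Call two distinct edges *close* if they lie on a common square, that is, if the samples share $n-2$ examples. Each edge is close to $3(n-1)$ others.

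**Lemma 8** *There is a constant $\varepsilon>0$ with the following property. Let $F$ be a random set of cube edges such that $\Pr[F_0\subseteq F]\le\varepsilon^{|F_0|}$ for every edge set $F_0$. Then, with positive probability, every edge of the cube is close to at most $n/200$ members of $F$.*

**Proof.** Let $\ell=\lceil n/200\rceil$. A fixed edge is close to at least $\ell$ members of $F$ with probability at most $\binom{3n}\ell\varepsilon^\ell\le(600e\varepsilon)^\ell$. For small $\varepsilon$ this is at most $4^{-n}$, and there are only $n2^{n-1}<4^n$ edges. $\square$

The last lemma joins the two ends. It is proved in Appendix B.

**Lemma 9** *Let $n$ be sufficiently large and $m\le n/4$. Suppose that $S_m(C)\subset S_{n-1}(C)$ for all $C\in\mathcal C$ and that $S_m$ is scattered. Suppose also that the edges $S_{n-1}(C)$ are distinct, each being close to at most $n/100$ of the others. Then the intermediate members of the chains can be chosen so that $D_m,\dots,D_{n-2}$ have no arcs.*

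**Proof of Theorem 4.** Take $B$, $t$ and the good sets from Lemma 7, and let $r=d+2\lceil\sqrt n\rceil$.

*Stage 1: candidates for the first deletion.* We divide $\mathcal C$ into *ordinary* and *exceptional* concepts. Each ordinary concept receives at least $r$ instances, called its *exits*. Each exceptional concept $C$ receives a single exit $x_C$.

Suppose first that $p<0.1$. Then all concepts are ordinary. By (3),

$$|\mathcal C|\le2^d\binom nd\le2^{(0.1+H(0.1))n}\le2^{0.6n}.$$

Every nonempty vertex set $W$ of the cube has a vertex with at most $\log_2|W|$ neighbors in $W$: split $W$ along a nonconstant coordinate and apply induction to the smaller part. So we can remove the concepts of $\mathcal C$ one by one, each having at most $0.6n$ neighbors among those that remain. An instance is an exit of $C$ if flipping it leads outside $\mathcal C$ or to a concept removed earlier. There are at least $0.4n\ge r$ exits.

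Suppose now that $p\ge0.1$. Fix a vertex $O\notin\mathcal C$, and let $\Gamma$ be the subgraph of the cube induced by the vertices within distance $r$ of $O$. A concept outside $\Gamma$ is ordinary, and its exits are the instances on which it differs from $O$. The concepts of $\mathcal C$ in $\Gamma$ are exceptional. Their number is at most

$$\Phi_r(n)\le n^{r-d+1}\binom nd=2^{o(n)}\binom nd.\tag{4}$$

Every edge of $\Gamma$ lies on at least $r-1$ squares of $\Gamma$, so its effective resistance is at most $3/(r-1)$. Applying Lemma 8 to a uniform spanning tree of $\Gamma$, we obtain a spanning tree such that every cube edge is close to at most $n/200$ tree edges. Root this tree at $O$. For exceptional $C$, let $x_C$ be the direction of the edge from $C$ to its parent.

In both cases, $D_{n-1}$ is acyclic whenever each $S_{n-1}(C)$ is obtained from $S_n(C)$ by deleting an exit. In the first case, arcs lead to concepts removed earlier. In the second, arcs from ordinary concepts decrease the distance to $O$, while arcs from exceptional concepts stay in $\Gamma$ and follow the tree towards its root.

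*Stage 2: the final samples.* Call a $d$-sample for $C$ *admissible* for $C$ if $C$ is ordinary and the support is good, or if $C$ is exceptional and the support lies in $B\setminus\{x_C\}$. Let $\Lambda(\mathcal C')$ be the set of samples admissible for some member of $\mathcal C'$. We verify Hall's condition $|\Lambda(\mathcal C')|\ge|\mathcal C'|$ for all subclasses $\mathcal C'$.

If all members of $\mathcal C'$ are ordinary, then Lemma 7(a) and (3) give

$$|\Lambda(\mathcal C')|\ge\frac{1-2.7p}{1-3p}\,|\mathcal C'|\ge(1+0.3p)\,|\mathcal C'|.\tag{5}$$

This settles the case $p<0.1$.

Let $p\ge0.1$, and let $\mathcal C'$ be any subclass. For some instance $x$, at least $|\mathcal C'|/n$ members of $\mathcal C'$ are ordinary or have $x_C=x$. Let $\mathcal R$ be the restriction of these members to $B\setminus\{x\}$, a set of size $n'\ge n-\sqrt n-1$. Then $|\mathcal R|\ge2^{-o(n)}|\mathcal C'|$ and $\binom{n'}d\ge2^{n'-n}\binom nd$. All $d$-samples realized by $\mathcal R$ belong to $\Lambda(\mathcal C')$, so Shearer's inequality gives

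$$|\Lambda(\mathcal C')|\ge\binom{n'}d|\mathcal R|^{d/n'}\ge2^{-o(n)}\binom nd|\mathcal C'|^{1/10}.$$

Assume that $|\Lambda(\mathcal C')|<|\mathcal C'|$. Since $\binom nd\ge2^d\ge2^{n/10}$, it follows that

$$|\mathcal C'|\ge2^{-o(n)}\binom nd^{10/9}\ge2^{n/90-o(n)}\binom nd .$$

By (4), at least $99\%$ of the members of $\mathcal C'$ are then ordinary. Applying (5) to them yields $|\Lambda(\mathcal C')|\ge1.03\cdot0.99\,|\mathcal C'|>|\mathcal C'|$, a contradiction.

Hall's theorem now provides distinct admissible samples $S_d(C)$.

*Stage 3: the chains.* Apply Lemma 7(b), forbidding $x_C$ for each exceptional $C$. This defines the chains up to level $m=d+t\le n/4$, with $S_m$ scattered and $D_d,\dots,D_{m-1}$ acyclic.

For exceptional $C$, obtain $S_{n-1}(C)$ by deleting $x_C$. An ordinary concept has at least $r-m\ge\sqrt n$ exits outside the support of $S_m(C)$. Let it delete one of these, chosen uniformly and independently of the other concepts. No edge is available to both of its endpoints, so a given set of $\ell$ edges is chosen with probability at most $n^{-\ell/2}$. By Lemma 8, we can fix these choices so that every cube edge is close to at most $n/200$ of the edges chosen by ordinary concepts.

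Now $S_m(C)\subset S_{n-1}(C)$ for all $C$. By Stage 1, $D_{n-1}$ is acyclic, and in particular the edges $S_{n-1}(C)$ are distinct. Each is close to at most $n/200+n/200$ of the others. Lemma 9 completes the chains, and Lemma 5 gives $\mathrm{STD}_{\min}(\mathcal C)\le d$. $\square$

## 4 Improved Upper Bounds on $\mathrm{STD}_{\min}$

To apply Theorem 4 to classes of a given VCD, we need a consequence of down-shifting.

**Lemma 10** *If $\mathrm{VCD}(\mathcal C)\le v$ and $d\le v\le n$, then $f_d(\mathcal C)\ge|\mathcal C|\cdot2^d\binom nd/\Phi_v(n)$.*

**Proof.** Down-shifting preserves $|\mathcal C|$ and increases neither $f_d$ nor VCD. So assume that $\mathcal C$ is closed under taking subsets, and hence has no member of size above $v$. Let $\alpha_i$ be the fraction of all $i$-sets that belong to $\mathcal C$. Double counting shows that $\alpha_i$ is non-increasing and that

$$|\mathcal C|=\sum_{i\le v}\alpha_i\binom ni,\qquad f_d(\mathcal C)=\binom nd\sum_{i\le d}\alpha_i\binom di.$$

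The sequence $\beta_i=\binom di/\binom ni$ is non-increasing as well. Draw $i\in\{0,\dots,v\}$ with probability $\binom ni/\Phi_v(n)$. Chebyshev's sum inequality $\mathbb E[\alpha_i\beta_i]\ge\mathbb E[\alpha_i]\,\mathbb E[\beta_i]$ then reads $\sum_i\alpha_i\binom di\ge|\mathcal C|\,2^d/\Phi_v(n)$. $\square$

For $0\le v\le n$, define

$$\delta(n,v)=\min\Big\{d\ \Big|\ 2^d\binom nd\ge\Phi_v(n)\Big\}.$$

Every set of size at most $v$ lies in a $v$-set, so $\delta(n,v)\le v$. We can now state the main result.

**Theorem 11** *There is an absolute constant $n_0$ such that every class $\mathcal C\ne\mathcal P_n$ over a domain of size $n\ge n_0$ satisfies:*

*(i) $\mathrm{ACN}(\mathcal C)\le\mathrm{STD}_{\min}(\mathcal C)\le\mathrm{ACN}(\mathcal C)+1$;*

*(ii) $\mathrm{STD}_{\min}(\mathcal C)\le\min\{d\mid|\mathcal C|\le\Phi_d(n)\}$;*

*(iii) $\mathrm{STD}_{\min}(\mathcal C)\le\delta(n,\mathrm{VCD}(\mathcal C))+1$;*

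*(iv) $\mathrm{STD}_{\min}(\mathcal C)\le0.23n$.*

**Proof.** For each upper bound we verify (3) for an arbitrary subclass $\mathcal C'$.

We start with (iv) and let $d=\lfloor0.23n\rfloor$. A $d$-sample is consistent with at most $2^{n-d}$ concepts, so $f_d(\mathcal C')\ge|\mathcal C'|\binom nd2^{d-n}$. Since $H(0.23)>0.77$, the factor $\binom nd2^{d-n}$ tends to infinity, and (3) follows.

In the other parts, let $d$ be the claimed upper bound. By (iv), we may assume $d\le0.23n$.

(i) The lower bound was noted in Section 2. Lemma 3 and (2) give $|\mathcal C'|\le\rho f_d(\mathcal C')\le(1-3p)f_d(\mathcal C')$.

(ii) If $d=0$, then $\mathcal C$ has one concept and the claim is trivial. Otherwise, summing a geometric series gives $n\le\Phi_d(n)\le\binom nd/(1-\rho)$. By Shearer's inequality,

$$\frac{|\mathcal C'|}{f_d(\mathcal C')}\le\frac{\Phi_d(n)^{1-p}}{\binom nd}\le\frac{n^{-p}}{1-1.3p}.$$

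For $0\le p\le0.23$ we have $1-1.3p\ge e^{-2p}$ and $1-3p\ge e^{-6p}$, by convexity and a check at the endpoints. So the last fraction is at most $1-3p$ once $n\ge e^8$.

(iii) Lemma 10, applied with $d-1=\delta(n,\mathrm{VCD}(\mathcal C))$ in place of $d$, gives $|\mathcal C'|\le f_{d-1}(\mathcal C')$. By (1) and (2), this is at most $(1-3p)f_d(\mathcal C')$. $\square$

Part (ii) holds trivially for $\mathcal P_n$ as well. The inequality $|\mathcal C|\le\Phi_d(n)$ is valid for $d=\mathrm{VCD}(\mathcal C)$ [Sauer, 1972] and for $d=\mathrm{RTD}(\mathcal C)$ [Samei et al., 2014]. For $n\ge n_0$, part (ii) therefore implies both Theorem 18 and Theorem 19 of Mansouri et al. [2022]. The gain from Theorem 11 can be large. Removing one concept from $\mathcal P_n$ leaves VCD and RTD at $n-1$ or more, yet brings $\mathrm{STD}_{\min}$ down to at most $0.23n$.

**Corollary 12** *Let $\mathcal C\ne\mathcal P_n$, $n\ge n_0$ and $v=\mathrm{VCD}(\mathcal C)$.*

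*(i) $\mathrm{STD}_{\min}(\mathcal C)\le\mathrm{NCTD}(\mathcal C)+1$.*

*(ii) If $1\le v\le n/3$, then $\mathrm{STD}_{\min}(\mathcal C)\le v+1-\Big\lfloor\dfrac{v-1}{\log_2(4n/v)}\Big\rfloor$.*

**Proof.** (i) We have $\mathrm{ACN}\le\mathrm{NCTD}$ [Mansouri et al., 2022, Proposition 8].

(ii) Let $s$ be the rounded term, so that $s\le v/2$ and $(4n/v)^s\le2^{v-1}$. Then

$$\Phi_v(n)\le2\binom nv\le2\Big(\frac{2n}v\Big)^s\binom n{v-s}\le2^{v-s}\binom n{v-s}.$$

Hence $\delta(n,v)\le v-s$. $\square$

Mansouri et al. used the powerset to show that $\mathrm{STD}_{\min}$ can be twice NCTD. By part (i), no other class on a large domain has $\mathrm{STD}_{\min}$ exceeding NCTD by even two.

## 5 A Note on Tightness

We now show that Theorem 11(iii) is best possible up to one example and that both values allowed by Theorem 11(i) occur. We also determine, up to a constant factor, the domain size needed for $\mathrm{STD}_{\min}=\mathrm{VCD}$.

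**Proposition 13** *Let $n\ge n_0$ and $1\le v<n$. Let $\mathcal B_v$ be the class of all sets of size at most $v$, which has VCD $v$.*

*(i) $\mathrm{STD}_{\min}(\mathcal B_v)\ge\delta(n,v)$. Hence the largest $\mathrm{STD}_{\min}$ of a class of VCD $v$ on $n$ instances is $\delta(n,v)$ or $\delta(n,v)+1$.*

*(ii) If $n\le v2^v/10$, then every class of VCD $v$ has $\mathrm{STD}_{\min}<v$. If $n\ge v2^v$, then $\mathrm{ACN}(\mathcal B_v)=\mathrm{STD}_{\min}(\mathcal B_v)=v$.*

*(iii) For every $1\le d\le0.22n$, some class has $\mathrm{ACN}=d$ and $\mathrm{STD}_{\min}=d+1$.*

**Proof.** (i) Let $d=\mathrm{STD}_{\min}(\mathcal B_v)\le0.23n$. Lemma 3 gives $\Phi_v(n)\le f_d(\mathcal B_v)\le2^d\binom nd$.

(ii) Let $n\le v2^v/10$, which forces $v\ge2$. By Theorem 11(iv), we may assume $v\le0.23n$. With $d=v-1$,

$$\Phi_v(n)\le\frac1{0.7}\binom nv\le\frac n{0.7v}\binom nd\le\frac27\cdot2^d\binom nd.$$

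Since $2/7<1-3p$, Lemma 10 verifies (3), and Theorem 4 applies.

If $n\ge v2^v$, then $|\mathcal B_v|\ge\binom nv>2^{v-1}\binom n{v-1}\ge f_{v-1}(\mathcal B_v)$. Thus $\mathrm{ACN}(\mathcal B_v)\ge v$ by Lemma 3, while $\mathrm{STD}_{\min}(\mathcal B_v)\le v$ by Theorem 11(ii).

(iii) Since $H(0.22)<0.78$, we have $\binom nd<2^{n-d}$. Each $d$-sample is consistent with $2^{n-d}$ concepts of $\mathcal P_n$, and each concept has $\binom nd$ many $d$-samples. By Hall's theorem, all $d$-samples can be matched to distinct consistent concepts. These concepts form a class $\mathcal C$ with $|\mathcal C|=2^d\binom nd<2^n$ and $\mathrm{ACN}(\mathcal C)\le d$. Lemma 3 excludes $\mathrm{ACN}(\mathcal C)<d$.

Suppose that $\mathrm{STD}_{\min}(\mathcal C)=d$. The final teacher of a normalized sequence then uses every $d$-sample. Just before the last deletion, one concept holds a $(d+1)$-sample. This sample has at least two $d$-subsets, and all but one of them are held by other concepts. That violates Definition 2. Hence $\mathrm{STD}_{\min}(\mathcal C)=d+1$ by Theorem 11(i). $\square$

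## 6 Conclusions

Subset teaching requires an antichain teacher that can be reached from the full samples by successive deletions. We have shown that, on large domains and apart from the powerset, this reachability requirement costs at most one example. Table 1 compares the resulting bounds with the earlier ones.

| Bound on $\mathrm{STD}_{\min}$ in terms of | Mansouri et al. [2022] | This paper |
|---|---|---|
| ACN | $\ge\mathrm{ACN}$ | $\le\mathrm{ACN}+1$, tight |
| VCD and $n$ | $\le\mathrm{VCD}$ | $\le\delta(n,\mathrm{VCD})+1$, tight up to 1 |
| class size and $n$ | – | $\le\min\{d\mid\lvert\mathcal C\rvert\le\Phi_d(n)\}$ |
| NCTD | incomparable | $\le\mathrm{NCTD}+1$ |

Table 1: Bounds on $\mathrm{STD}_{\min}$. The last column assumes $n\ge n_0$ and $\mathcal C\ne\mathcal P_n$.

The condition $n\ge n_0$ excludes only finitely many classes up to renaming instances. However, the constant produced by our proof is very large, and we do not know whether parts (i)–(iii) of Theorem 11 hold for every $n$. It also remains open whether one can efficiently decide between the two values in part (i).

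## A Proof of Lemma 7

We extend each sample inside a small set $A=X\setminus B$, along a track selected by the part of its support that lies in $B$. Supports that differ slightly within $B$ are given different tracks, which moves them apart.

**Tracks.** Choose a prime $q$ with $\ln^2n\le q\le2\ln^2n$, and put

$$s=\lceil\ln n\rceil,\qquad j=\lfloor q/20\rfloor,\qquad t=2j.$$

Identify a set $A\subseteq X$ of size $q^2$ with $\mathbb F_q^2$, and let $B=X\setminus A$. For large $n$, both $|A|$ and $t$ are at most $\sqrt n$.

Color the subsets of $B$ greedily with $n^4$ colors, so that distinct sets whose symmetric difference has size at most four get different colors. Since $q^s\ge n^4$, we can assign to the colors $c$ distinct polynomials $\varphi_c$ over $\mathbb F_q$ of degree at most $s$ with constant term zero. As in the designs of Nisan and Wigderson [1994], we use graphs of polynomials as almost disjoint sets. The two *tracks* of color $c$ are the graphs of $\varphi_c$ and $\varphi_c+1$, each ordered by the first coordinate.

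There are $2n^4$ tracks, each of size $q$. Any two share at most $s$ points, and the two tracks of one color are disjoint. For $Y\subseteq X$, let $L(Y)$ be the graph of $\varphi_c$, where $c$ is the color of $Y\cap B$.

**Raising and lowering.** The following operations are the steps of the chains of Greene and Kleitman [1976]. For a track $L=(a_1,\dots,a_q)$ and $Y\subseteq X$, consider the walk

$$w_i=2|Y\cap\{a_1,\dots,a_i\}|-i\qquad(0\le i\le q),$$

and call $h_L(Y)=\max_iw_i\ge0$ the *height* of $Y$. If the last index $i$ attaining the maximum is less than $q$, then $a_{i+1}\notin Y$, and *raising* $Y$ means adding $a_{i+1}$. If $h_L(Y)\ge1$ and $i$ is the first index attaining the maximum, then $a_i\in Y$, and *lowering* $Y$ means deleting $a_i$.

Adding $a_l$ increases $w_l,\dots,w_q$ by two and leaves the other values unchanged. This has four consequences.

1. Adding an element increases the height by at most two, and not at all if the element is outside $L$. Deleting an element does not increase the height.
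2. Raising increases the height by one, and the index of the added element becomes the first maximizer. Lowering decreases the height by one, and the index just before the deleted element becomes the last maximizer. So the two operations are mutually inverse.
3. No element whose addition increases the height by exactly one precedes the element added by raising. Indeed, adding an earlier element increases the height by two.
4. If $h_L(Y)=0$ and $2|Y\cap L|\le q-t$, then $Y$ can be raised $t$ times. After $i<t$ steps the height is $i$, while $w_q=2|Y\cap L|+2i-q<i$.

**Good sets.** A $d$-set $Y$ is *good* if

* (G1) $h_{L(Y)}(Y)=0$;
* (G2) $h_L(Y)<j$ for every track $L$;
* (G3) $2|Y\cap L|\le q-t$ for every track $L$.

Clearly every $d$-subset of $B$ is good.

**Proof of (a).** Give each set $Y$ the weight $|\mathcal C'{\downarrow}_Y|$. Write $f_k=f_k(\mathcal C')$, with $f_k=0$ for $k<0$. Deleting an element from $Y$ reduces its weight by a factor of at most two, and $f_{d-i}\le\rho^if_d$ by (1).

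If $Y$ violates (G1), lower it once along $L(Y)$. This leaves $Y\cap B$, and hence $L(Y)$, unchanged, so the map is injective. The total weight of these sets is at most $2f_{d-1}\le2.6p\,f_d$.

If $Y$ violates (G2) for a fixed track $L$, lower it $j$ times along $L$. This is again injective, so these sets have total weight at most $2^jf_{d-j}\le0.6^jf_d$.

If $Y$ violates (G3) for a fixed track $L$, then $|Y\cap L|-j>q/2-2j\ge0.4q$. So there are at least $(0.4q)^j$ ways to delete an ordered sequence of $j$ elements of $Y\cap L$. Each resulting set misses at most $0.6q$ points of $L$, and therefore arises in at most $(0.6q)^j$ ways. These sets $Y$ have total weight at most $1.5^j2^jf_{d-j}\le0.9^jf_d$.

Altogether, the sets that are not good have weight at most $(2.6p+4n^4\cdot0.9^j)f_d$. Since $j=\Omega(\ln^2n)$ and $p\ge1/n$, this is at most $2.7p\,f_d$ for large $n$.

**Proof of (b).** Let $Y_C$ be the support of $S_d(C)$. The concept $C$ uses the track $L(Y_C)$, unless that track contains its forbidden instance. In that case $Y_C\subseteq B$, and $C$ uses the other track of the same color. Either way, property 4 applies. Raise $Y_C$ along the chosen track $t$ times, labeling the new instances according to $C$. This defines $S_{d+i}(C)$ for $0\le i\le t$, and its support has height $i$ along that track.

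**Claim 1:** If $S_k(C)$ and $S_k(C')$ have the same support, then $Y_C=Y_{C'}$.

The chains do not change within $B$, so $Y_C\cap B=Y_{C'}\cap B$. If this set has $d$ elements, we are done. Otherwise neither concept has a forbidden instance, so both use the same track. Lowering $k-d$ times proves the claim.

In particular, $S_{d+t}$ is injective, because $S_d$ is.

**Claim 2:** $D_k$ is acyclic for $d\le k<d+t$.

Call the set of examples of $S_d(C)$ with instances in $B$ the *$B$-part* of $C$. Along an arc $C\to C'$, the $B$-part of $C$ is contained in that of $C'$. Hence all concepts on a cycle have the same $B$-part. It has fewer than $d$ elements, as $S_d$ is injective. So all these concepts use the same track $L$.

Consider an arc $C\to C'$ of the cycle. Both $S_{k+1}(C)$ and $S_{k+1}(C')$ arise from $S_k(C)$ by adding one example, say with instances $x$ and $x'$. Both additions increase the height from $k-d$ to $k-d+1$. By properties 1 and 3, $x'$ lies on $L$ and does not precede $x$.

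If $x'=x$, then $Y_C=Y_{C'}$ by Claim 1. Since $S_d(C)$ and $S_d(C')$ are both contained in $S_{k+1}(C')$, they would be equal, which is impossible. So $x'$ comes after $x$. Thus the sum of the positions on $L$ occupied by the support of $S_{k+1}(\cdot)$ increases strictly along every arc of the cycle, a contradiction.

**Claim 3:** $S_{d+t}$ is scattered.

Suppose that $S_{d+t}(C)\cup S_{d+t}(C')$ is a sample of size at most $d+t+2$. Let $Z,Z'$ be the supports of the two samples and $L,L'$ the tracks used. Then $|Z\setminus Z'|=|Z'\setminus Z|\le2$ and $Z'\subseteq Y_{C'}\cup L'$. If $L\ne L'$, then property 1 and (G2) give

$$2j=h_L(Z)\le h_L(Y_{C'})+2|L\cap L'|+4<j+2s+4,$$

which is false for large $n$. So $L=L'$, and $Z\cap B$ and $Z'\cap B$ have the same color. Their symmetric difference has size at most four, so they are equal. The labels on this common set agree, since the union of the two samples is a sample.

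Consequently, $S_{d+t}(C')$ arises from $S_{d+t}(C)$ by deleting at most two examples and adding at most two, all with instances in $A$. There are at most $(2q^2+1)^4\le\sqrt n$ such samples. As $S_{d+t}$ is injective, the claim follows. $\square$

## B Proof of Lemma 9

Let $N=n-1-m\ge3n/4-1$. Independently for each concept $C$, add the $N$ examples of $S_{n-1}(C)\setminus S_m(C)$ in a uniformly random order. Then $S_{m+i}(C)$ is uniform among $\binom Ni$ samples. We fix $C$ and bound the expected number of arcs entering or leaving $C$ in $D_m,\dots,D_{n-2}$.

**Level $k=m$.** An arc between $C$ and $C'$ requires $S_m(C)\cup S_m(C')$ to be an $(m+1)$-sample. This leaves at most $\sqrt n$ candidates $C'$. The chain of the head of the arc must pass through that sample, which has probability at most $1/N$. The contribution is at most $2\sqrt n/N=o(1)$.

**Levels $m<k\le2n/3$.** Put $i=k-m$. Let $\nu$ be the largest number of samples $S_m(C')$ contained in a single $(k+1)$-sample. As $S_m$ is scattered, an $(m+2)$-sample contains at most $\sqrt n$ of them. Double counting over the $(m+2)$-subsets of a $(k+1)$-sample gives

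$$\nu\binom{i+1}2\le\sqrt n\binom{k+1}{i-1}.$$

Condition on the chain of $C$. An arc $C\to C'$ requires $S_{k+1}(C')$ to be one of the at most $2n$ samples of size $k+1$ that contain $S_k(C)$. The expected number of these arcs is at most $2n\nu/\binom N{i+1}$.

An arc $C'\to C$ requires $S_m(C')\subset S_k(C')\subset S_{k+1}(C)$. The expected number of these arcs is at most $\nu(i+1)/\binom Ni=\nu(N-i)/\binom N{i+1}$.

We have $\binom N{i+1}\binom{i+1}2=\binom N2\binom{N-2}{i-1}$, and $(k+1)/(N-2)\le0.9$ for large $n$. So level $k$ contributes at most

$$\frac{3n\nu}{\binom N{i+1}}\le\frac{3n^{3/2}}{\binom N2}\cdot\frac{\binom{k+1}{i-1}}{\binom{N-2}{i-1}}\le\frac{3n^{3/2}}{\binom N2}\cdot0.9^{\,i-1}.$$

The sum over these levels is $O(n^{-1/2})$.

**Levels $2n/3<k\le n-3$.** Put $l=n-1-k$, so that $2\le l<n/3$. A $k$-sample is consistent with at most $2^{l+1}$ concepts. Condition again on the chain of $C$.

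An arc $C'\to C$ requires $S_k(C')$ to be one of the at most $n$ subsets of size $k$ of $S_{k+1}(C)$. The expected number of these arcs is at most $n2^{l+1}/\binom Nl$.

An arc $C\to C'$ requires $S_k(C)\subset S_{k+1}(C')\subset S_{n-1}(C')$. The expected number of these arcs is at most $2^{l+1}l/\binom N{l-1}=2^{l+1}(N-l+1)/\binom Nl$.

Since $\binom Nl\ge(N/l)^l$ and $2l/N\le0.9$ for large $n$, level $k$ contributes at most

$$4n\Big(\frac{2l}N\Big)^l\le4n\Big(\frac{2l}N\Big)^2\,0.9^{\,l-2}.$$

The sum over these levels is $O(1/n)$.

**Level $k=n-2$.** An arc between $C$ and $C'$ requires the edges $S_{n-1}(C)$ and $S_{n-1}(C')$ to be close. The chain of the tail of the arc must pass through their intersection, which has probability at most $1/N$. The contribution is at most $2(n/100)/N\le0.03$.

In total, the expected number of arcs incident with $C$ is at most $0.03+o(1)\le1/8$. For each unordered pair of distinct concepts $C,C'$, let $E_{C,C'}$ be the event that one of $D_m,\dots,D_{n-2}$ has an arc between them. This event depends only on the random orders of $C$ and $C'$, and we have shown that $\sum_{C'\ne C}\Pr[E_{C,C'}]\le1/8$ for every $C$. So each event has probability at most $1/8$, and the events sharing a variable with it have probabilities summing to at most $1/4$. By the local lemma, some choice of the orders avoids all of them. $\square$
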